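# A Short Proof of the Strong Semismoothness of the Fischer-Burmeister SDC and SOC Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of D. Sun and J. Sun that the Fischer-Burmeister functions of the semidefinite cone (SDC) and the second order cone (SOC) are globally Lipschitz continuous and strongly semismooth everywhere. Near any given matrix, the function $G(A)=\sqrt{AA^T}$ satisfies an identity $G=S+G\circ T$, where $S$ and $T$ are smooth and $T$ vanishes at the given matrix. This moves the question to the origin, where positive homogeneity settles it.

## 1. Introduction

Write $\mathcal M_{n,m}$ for the space of real $n\times m$ matrices, with inner product $A\bullet B:=\operatorname{tr}(AB^T)$ and norm $\|A\|_F:=\sqrt{A\bullet A}$. The symmetric $p\times p$ matrices form the space $\mathcal S^p$. If $X\in\mathcal S^p$ is positive semidefinite, then $\sqrt X$ is its unique positive semidefinite square root. The matrix valued Fischer-Burmeister (FB) function is

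$$\Phi^{\rm sdc}_{\rm FB}(X,Y):=X+Y-\sqrt{X^2+Y^2},\qquad X,Y\in\mathcal S^p. \tag{1}$$

Its scalar form appears in Fischer [7]. Tseng [18] showed that it vanishes exactly when $X$ and $Y$ are positive semidefinite and $X\bullet Y=0$.

Let $F$ be a map between finite dimensional Euclidean spaces that is Lipschitz continuous near $x$. Its Clarke generalized Jacobian $\partial F(y)$ is the convex hull of all limits of $F'(y^k)$, where $y^k\to y$ and $F$ is differentiable at each $y^k$. We call $F$ *strongly semismooth* at $x$ if it is directionally differentiable at $x$ and there is a constant $c$ such that, for all small $h$,

$$\|F(x+h)-F(x)-Vh\|\le c\|h\|^2\qquad\forall\,V\in\partial F(x+h). \tag{2}$$

This property underlies the quadratic convergence of the nonsmooth Newton method of Qi and Sun [13].

Sun and Sun [17] proved that $A\mapsto\sqrt{AA^T}$ is globally Lipschitz continuous, continuously differentiable around matrices of full row rank, and strongly semismooth everywhere. They deduced the corresponding properties of (1) and of its SOC analogue. Their proof reduces the theorem to its special case for symmetric $A$, so the difficulty lies in the earlier result [16, Theorem 4.12] on the matrix absolute value. That case also follows from the general theories of Chen, Qi and Tseng [5], Shapiro [15], and Ding, Sun, Sun and Toh [6]. These approaches work with explicit derivative formulas and the perturbation analysis of eigenvalue or singular value decompositions.

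The purpose of this note is to prove the whole theorem from the singular value decomposition (SVD), Cauchy's integral formula and Taylor's theorem. We need no formula for the derivative of a matrix function, no perturbation estimate for singular vectors, and no earlier theorem on semismoothness.

The ingredients have clear precedents. Contour integrals of the resolvent are classical [11]. Splitting a spectral operator into a smooth part and a remainder is a basic device in [6, Section 2]; see also [15] and the cone reduction in [3, Section 3.4.4]. Shapiro [14] studied positively homogeneous convex functions composed with smooth maps that vanish at the reference point. What we add is a splitting whose remainder is *exactly the original function composed with such a map*, so that the remainder needs no spectral analysis. We are not aware of an earlier proof along these lines.

Section 2 contains the proof. Section 3 obtains the SOC results from it by a linear embedding.

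## 2. Strong Semismoothness of $\sqrt{AA^T}$ and $\Phi^{\rm sdc}_{\rm FB}$

For a real matrix $A$ of any size, put $G(A):=\sqrt{AA^T}$. This is the function called $G^{\rm mat}$ in [17]. It is positively homogeneous, that is, $G(tA)=tG(A)$ for $t\ge0$. We write the SVDs of $A,B\in\mathcal M_{n,m}$ as

$$A=\sum_j\alpha_ju_jv_j^T,\qquad B=\sum_k\beta_kp_kq_k^T, \tag{3}$$

where $\alpha_j,\beta_k>0$ and each of the families $\{u_j\}$, $\{v_j\}$, $\{p_k\}$, $\{q_k\}$ is orthonormal. Empty sums are zero. Then

$$G(A)=\sum_j\alpha_ju_ju_j^T,\qquad G(A^T)=\sum_j\alpha_jv_jv_j^T. \tag{4}$$

The first lemma is the inequality of Araki and Yamagami [1]. The proof passes through its known two-sided form; see [12] and [2, Section VII.5].

**Lemma 2.1.** *For all $A,B\in\mathcal M_{n,m}$, we have $\|G(A)-G(B)\|_F\le\sqrt2\,\|A-B\|_F$.*

*Proof.* The matrices $A$, $G(A)$ and $G(A^T)$ have the same norm, and likewise for $B$. Hence, by (3) and (4),

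$$
\begin{aligned}
&2\|A-B\|_F^2-\|G(A)-G(B)\|_F^2-\|G(A^T)-G(B^T)\|_F^2\\
&\qquad=2\,G(A)\bullet G(B)+2\,G(A^T)\bullet G(B^T)-4\,A\bullet B\\
&\qquad=2\sum_{j,k}\alpha_j\beta_k\,(u_j^Tp_k-v_j^Tq_k)^2\ \ge\ 0. \qquad\square
\end{aligned}
$$

The central step separates the singular values that stay away from zero from those that do not.

**Proposition 2.2.** *For each $A\in\mathcal M_{n,m}$ there are $C^\infty$ maps $S$ and $T$, defined near $A$ with values in $\mathcal S^n$ and $\mathcal M_{n,m}$ respectively, such that $T(A)=0$ and*

$$G(B)=S(B)+G(T(B))\qquad\text{for all $B$ near $A$.} \tag{5}$$

*If $A$ has full row rank, then $T$ vanishes identically near $A$.*

*Proof.* Take a positively oriented circle $\mathcal C$ in the open right half-plane that encloses all positive eigenvalues of $AA^T$. Since $\mathcal C$ is compact, $zI-BB^T$ is invertible for all $z\in\mathcal C$ and all $B$ near $A$. With $\sqrt z$ the principal square root, define

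$$S(B):=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\sqrt z\,(zI-BB^T)^{-1}dz,\qquad T(B):=B-\frac1{2\pi\mathrm i}\oint_{\mathcal C}(zI-BB^T)^{-1}B\,dz.$$

Both maps are $C^\infty$, by differentiation under the integral sign. For $B$ as in (3),

$$(zI-BB^T)^{-1}=\sum_k\frac{p_kp_k^T}{z-\beta_k^2}+\frac1z\Big(I-\sum_kp_kp_k^T\Big).$$

As $0$ lies outside $\mathcal C$, Cauchy's formula gives

$$S(B)=\sum_{\beta_k^2\text{ inside }\mathcal C}\beta_kp_kp_k^T,\qquad T(B)=\sum_{\beta_k^2\text{ outside }\mathcal C}\beta_kp_kq_k^T.$$

The second sum is an SVD of $T(B)$, so (5) follows from (4). This sum is empty when $B=A$. If $A$ has full row rank, then all eigenvalues of $AA^T$ lie inside $\mathcal C$, and by continuity the sum is empty for every $B$ near $A$. $\square$

An identity of the form (5) is all that strong semismoothness requires. The next lemma is a vector valued version of the idea in [14]. It could also be derived from Fischer's chain rule [8], but the direct proof is brief.

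**Lemma 2.3.** *Let $F=S+\Psi\circ T$ near $x$, where all maps act between finite dimensional Euclidean spaces. Suppose that $S$ and $T$ are $C^2$, that $T(x)=0$, and that $\Psi$ is positively homogeneous and globally Lipschitz continuous. Then $F$ is strongly semismooth at $x$.*

*Proof.* Clearly $F$ is Lipschitz continuous near $x$. Let $L$ be a Lipschitz constant of $\Psi$, and put $R:=\Psi\circ T$. Since $T(x+h)=T'(x)h+O(\|h\|^2)$, we have

$$F(x+h)-F(x)=S'(x)h+\Psi(T'(x)h)+O(\|h\|^2). \tag{6}$$

By homogeneity, the directional derivative $F'(x;h)$ therefore exists and equals $S'(x)h+\Psi(T'(x)h)$.

Now let $y=x+h$ be a point near $x$ at which $F$, and hence $R$, is differentiable. For small $t>0$ we have $(1+t)R(y)=\Psi((1+t)T(y))$, so

$$\|R(y+th)-(1+t)R(y)\|\le L\,\|T(y+th)-(1+t)T(y)\|.$$

Dividing by $t$ and letting $t\downarrow0$ gives

$$\|R'(y)h-R(y)\|\le L\,\|T'(y)h-T(y)\|.$$

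Since $R(x)=0$ and $T(x)=0$, Taylor's theorem yields

$$\|F(y)-F(x)-F'(y)h\|\le\|S(y)-S(x)-S'(y)h\|+L\,\|T(y)-T(x)-T'(y)h\|\le c\|h\|^2,$$

with $c$ independent of $y$. This bound passes to limits of derivatives and to their convex combinations, which proves (2). $\square$

Together, (2) and (6) give $Vh-F'(x;h)=O(\|h\|^2)$ for $V\in\partial F(x+h)$. Thus the lemma also yields strong semismoothness in the form used in [13].

We can now prove the main theorem, which is [17, Theorem 2.2]. Its last sentence is added so that the corollaries need no chain rule.

**Theorem 2.4.** *The function $G:\mathcal M_{n,m}\to\mathcal S^n$ is globally Lipschitz continuous with constant $\sqrt2$, of class $C^\infty$ around every matrix of full row rank, and strongly semismooth everywhere. More generally, $F:=\Lambda_0+\Lambda_1\circ G\circ\Lambda_2$ is strongly semismooth everywhere whenever $\Lambda_0,\Lambda_1,\Lambda_2$ are linear maps between compatible finite dimensional spaces.*

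*Proof.* The first two assertions follow from Lemma 2.1 and Proposition 2.2. Given $x$, take $S$ and $T$ from Proposition 2.2 with $A:=\Lambda_2x$. Near $x$,

$$F=(\Lambda_0+\Lambda_1\circ S\circ\Lambda_2)+(\Lambda_1\circ G)\circ(T\circ\Lambda_2).$$

Lemma 2.3 applies with $\Psi:=\Lambda_1\circ G$. The function $G$ itself is the case in which $\Lambda_0=0$ and $\Lambda_1,\Lambda_2$ are identity maps. $\square$

Since $\Phi^{\rm sdc}_{\rm FB}(X,Y)=X+Y-G([X\ \ Y])$, the theorem applies directly to the FB function.

**Corollary 2.5.** *The function $\Phi^{\rm sdc}_{\rm FB}$ is globally Lipschitz continuous and strongly semismooth on $\mathcal S^p\times\mathcal S^p$. It is $C^\infty$ around every $(X,Y)$ for which $[X\ \ Y]$ has full row rank.*

Restricting $G$ to $\mathcal S^p$ also recovers the strong semismoothness of $|X|=G(X)$ and of the projection $(X+|X|)/2$ onto the SDC. These are the results of [16] on which the original proof rests.

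## 3. The FB Function for the SOC

For $n\ge2$, write vectors of $\mathbb R^n$ as $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, and let $\mathcal K^n:=\{x: x_1\ge\|x_2\|\}$ be the SOC. The Jordan square of $x$ is $x^2:=(\|x\|^2,\,2x_1x_2)\in\mathcal K^n$, and the unit is $e:=(1,0)$. Each $v\in\mathcal K^n$ is the square of exactly one vector $\sqrt v\in\mathcal K^n$. The vector valued FB function is

$$\phi^{\rm soc}_{\rm FB}(x,y):=x+y-\sqrt{x^2+y^2}.$$

See [9] for these notions. As in [17], we treat the more general function

$$\chi(a):=\sqrt{(a^1)^2+\cdots+(a^p)^2},\qquad a=(a^1,\dots,a^p)\in(\mathbb R^n)^p.$$

In [17], $\chi$ is related to $G$ through a nonlinear map, whose Lipschitz continuity and strong semismoothness need a separate proof. We use instead the classical *linear* representation of this Jordan algebra by anticommuting symmetric matrices; see [10, Chapter 6]. Chang, Chen and Pan [4] used linear embeddings in the same way for complex and quaternion Hermitian matrices.

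**Lemma 3.1.** *Let $d:=2^{n-1}$. There is a linear map $J:\mathbb R^n\to\mathcal S^d$ such that, for all $x$,*

$$J(x)^2=J(x^2),\qquad \lambda_{\min}(J(x))=x_1-\|x_2\|,\qquad \|J(x)\|_F^2=d\,\|x\|^2. \tag{7}$$

*Proof.* For $z\in\mathbb R^{n-1}$, let $W_0(z)$ be the $1\times1$ zero matrix, and set

$$W_k(z):=\begin{bmatrix}W_{k-1}(z)&z_kI\\ z_kI&-W_{k-1}(z)\end{bmatrix},\qquad k=1,\dots,n-1.$$

Each $W_k(z)$ is symmetric, linear in $z$, and of trace zero. By induction, $W_k(z)^2=(z_1^2+\cdots+z_k^2)I$. The eigenvalues of $W_{n-1}(z)$ are therefore $\pm\|z\|$, and both signs occur. Hence $J(x):=x_1I+W_{n-1}(x_2)$ has the first two properties. The third follows by taking traces in the first. $\square$

**Theorem 3.2.** *The function $\chi$ is globally Lipschitz continuous with constant $\sqrt2$ and strongly semismooth everywhere. It is $C^\infty$ around every $a$ for which $v:=\sum_{j=1}^p(a^j)^2$ satisfies $v_1\ne\|v_2\|$.*

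*Proof.* Define the linear map $\Gamma(a):=[J(a^1)\ \cdots\ J(a^p)]$. By (7), $J(\chi(a))$ is positive semidefinite and

$$J(\chi(a))^2=J(v)=\sum_{j=1}^pJ(a^j)^2=\Gamma(a)\Gamma(a)^T.$$

Thus $J\circ\chi=G\circ\Gamma$. Both $J$ and $\Gamma$ multiply norms by $\sqrt d$, so $\chi$ inherits the Lipschitz constant $\sqrt2$. For the same reason $d^{-1}J^*J$ is the identity, where $J^*$ is the adjoint of $J$. Therefore

$$\chi=d^{-1}J^*\circ G\circ\Gamma. \tag{8}$$

If $v_1\ne\|v_2\|$, then $v_1>\|v_2\|$ because $v\in\mathcal K^n$. In this case $J(v)$ is positive definite by (7), so $\Gamma(a)$ has full row rank. Theorem 2.4 now gives the remaining assertions. $\square$

By (8), the function $\phi^{\rm soc}_{\rm FB}(x,y)=x+y-\chi(x,y)$ has the form covered by Theorem 2.4. Together with Theorem 3.2, this gives the SOC counterpart of Corollary 2.5.

**Corollary 3.3.** *The function $\phi^{\rm soc}_{\rm FB}$ is globally Lipschitz continuous and strongly semismooth on $\mathbb R^n\times\mathbb R^n$. It is $C^\infty$ around every $(x,y)$ for which $v:=x^2+y^2$ satisfies $v_1\ne\|v_2\|$.*

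**Corollary 3.4.** *The smoothed FB functions*

$$(X,Y,\varepsilon)\mapsto X+Y-\sqrt{X^2+Y^2+\varepsilon^2I},\qquad (x,y,\varepsilon)\mapsto x+y-\sqrt{x^2+y^2+\varepsilon^2e}$$

*are strongly semismooth on $\mathcal S^p\times\mathcal S^p\times\mathbb R$ and $\mathbb R^n\times\mathbb R^n\times\mathbb R$, respectively.*

*Proof.* They equal $X+Y-G([X\ \ Y\ \ \varepsilon I])$ and $x+y-\chi(x,y,\varepsilon e)$. Apply Theorem 2.4, using (8) for the second. $\square$
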